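\documentclass[11pt]{article}

\usepackage{amsmath, amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\begin{trivlist}
\item[\hspace{\labelsep}{\bf\noindent Proof. }]}
{\hfill$\Box$\end{trivlist}}
\newcommand{\rr}{\,\widetilde{\#}\,}
\newcommand{\cF}{\mathcal F}
\newcommand{\dd}{{\rm d}}

\title{\bf Cyclic commutativity of the reversed relevation transform \\
and fractional iterates of the exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Di Crescenzo and Toomaj proved that two lifetimes commute under the reversed relevation transform exactly when their reversed hazard rates are proportional. We determine how far this characterization extends to the cyclic equations $F_1\rr F_2=F_2\rr F_3=\cdots=F_m\rr F_1$, for absolutely continuous lifetime distributions with $0<F_j<1$ on $(0,\infty)$. It fails for every $m\geq3$: each $F_1$ belongs to an $(m-1)$-parameter family of solutions, almost none of which is proportional. We then measure the discrepancy between the right tails of a solution by the number $\Delta$, possibly fractional, of exponentiations that separate them. Every nonproportional solution satisfies $m/\lfloor(m-1)/2\rfloor-1\leq\Delta\leq m-1$, and both bounds are attained. In particular, the condition $\Delta\leq1$ restores the characterization for all $m$, and no larger constant does so. Dual results hold for the relevation transform.
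\end{abstract}

\section{Introduction}

In this paper we study the limits of a characterization of the proportional reversed hazard rate model (PRHRM). Draw an inspection time $t$ from a cumulative distribution function (CDF) $G$, and then draw from the past lifetime $[X\,|\,X\leq t]$, where $X$ has CDF $F$. The CDF of the outcome is the reversed relevation transform $G\rr F$, introduced by Di Crescenzo and Toomaj \cite{DT}. They showed in \cite[Theorem 1]{DT} that $F\rr G=G\rr F$ if and only if the PRHRM holds, i.e.\ $G=F^\theta$ for some $\theta>0$. This is the case $m=2$ of the equations
\begin{equation}\label{cyc}
 F_1\rr F_2=F_2\rr F_3=\cdots=F_m\rr F_1 .
\end{equation}
\par
The dual equations, for the relevation transform of Krakowski \cite{Kra}, have a simple meaning in reliability. There are $m$ types of component, a failed component is replaced by one of the next type and of the same age, and the $m$ resulting systems are required to have the same life distribution. If the transform is replaced by convolution, then (\ref{cyc}) forces $F_{j+2}=F_j$, as Laplace transforms show. Together with the result of \cite{DT}, this suggests that the only solutions of (\ref{cyc}) are $(F,F^\theta,F,F^\theta,\ldots)$, with $\theta=1$ for odd $m$.
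\par
We work with absolutely continuous CDFs satisfying $0<F_j<1$ on $(0,\infty)$, and show that this guess is false for every $m\geq3$. Nevertheless, counterexamples must have extremely unequal tails. For $m=3$ the ratio scale and the power scale are both too coarse to describe them: along a sequence of points tending to infinity, the reciprocals of two of the survival functions are two exponentiations apart. For $m=4$ they are three exponentiations apart. For $m=5$ the least possible number is $3/2$, in the sense of fractional iteration, and in general it is
\begin{equation}\label{hm}
 h_m=\frac{m}{\lfloor (m-1)/2\rfloor}-1,\qquad m\geq3 .
\end{equation}
\par
We recall that repeated relevations were studied by Baxter \cite{Bax} and by Kapodistria and Psarrakos \cite{KP}, and that the reversed transform is related to lower records in \cite{DT17}. Stochastic comparisons for such replacement models can be found in \cite{BMR} and \cite{DG}. Equations between a relevation and a convolution have been used to characterize the exponential distribution; see \cite{GKJ} and \cite{LP}. The closest results known to us are Theorems 1 and 2 of \cite{DT}, and we are not aware of earlier work on (\ref{cyc}) for $m\geq3$.
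\par
In Section 2 we reduce (\ref{cyc}) to an autonomous differential system with a singular initial condition. All solutions are described in Section 3. Section 4 contains the lower bound (\ref{hm}), and in Section 5 we construct solutions that attain it. We close with the resulting sharp form of the characterization and with its dual.

\section{Background and preliminary results}

Let $\cF$ be the class of absolutely continuous CDFs $F$ such that $F(0)=0$ and $0<F(x)<1$ for all $x>0$, and write $\bar F=1-F$. Densities need not be continuous or positive. For $F,G\in\cF$, the reversed relevation transform is
\begin{equation}\label{def}
 G\rr F(x)=\int_0^\infty\min\Big\{1,\frac{F(x)}{F(t)}\Big\}\dd G(t)
 =G(x)+F(x)\int_x^\infty\frac{\dd G(t)}{F(t)},\qquad x>0 .
\end{equation}
From \cite{DT} we use only the following direct consequence of (\ref{def}): if $G=F^\theta$ with $\theta\neq1$, then
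\begin{equation}\label{prh}
 G\rr F=F\rr G=\frac{\theta F-G}{\theta-1}.
\end{equation}
Throughout, the indices of an $m$-tuple are taken modulo $m$.

\begin{definition}\rm
Let $m\geq2$. A tuple $(F_1,\ldots,F_m)\in\cF^m$ is {\em cyclically commuting} if (\ref{cyc}) holds. It is {\em trivial} if $F_{j+2}=F_j$ for all $j$ and $F_2=F_1^\theta$ for some $\theta>0$.
\end{definition}
By (\ref{prh}), trivial tuples are cyclically commuting. For odd $m$, all members of a trivial tuple coincide.

\begin{lemma}\label{lem:ode}
Let $F,G\in\cF$. Then $G\rr F\in\cF$, and a CDF $H\in\cF$ equals $G\rr F$ if and only if $H>G$ on $(0,\infty)$ and
\begin{equation}\label{rh}
 \frac{F'}{F}=\frac{H'}{H-G}\qquad\hbox{almost everywhere.}
\end{equation}
In particular, $G$ and $G\rr F$ determine $F$.
\end{lemma}
\begin{proof}
Let $H=G\rr F$. The first expression in (\ref{def}) shows that $H$ is a continuous CDF with $H(0+)=0$. It also gives $H(x)<1$, since $F(t)>F(x)$ for large $t$. The second expression shows that $H>G$, that $H$ is locally absolutely continuous, and that $H'(x)=F'(x)\int_x^\infty \dd G/F$ almost everywhere, which is (\ref{rh}). Conversely, (\ref{rh}) implies $((H-G)/F)'=-G'/F$. Since $(H-G)/F$ vanishes at infinity, (\ref{def}) follows. The last claim is obtained by integrating (\ref{rh}) over $(x,\infty)$.
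\end{proof}
\par
Consider now, on $(0,\infty)^m$, the system
\begin{equation}\label{sysv}
 v_j'(s)=\frac{1+v_j(s)}{v_{j-1}(s)},\qquad j=1,\ldots,m .
\end{equation}
In terms of $c_j=\log(1+v_j)$, it reads
\begin{equation}\label{sysc}
 c_j'=\frac1{v_{j-1}}=\phi(c_{j-1}),\qquad \phi(c)=\frac1{{\rm e}^c-1}.
\end{equation}
A {\em solution from the origin} is a positive solution on $(0,\infty)$ with $v_j(0+)=0$ for all $j$.

\begin{proposition}\label{prop:red}
The cyclically commuting $m$-tuples are exactly those of the form
\begin{equation}\label{rep}
 -\log F_j(x)=s(x)+c_j(s(x)),\qquad s(x)=-\log H(x),
\end{equation}
where $H\in\cF$ and $c$ is a solution from the origin. The common value in (\ref{cyc}) is $H$.
\end{proposition}
\begin{proof}
Let $H$ be the common value in (\ref{cyc}), and put $\gamma_j=\log(H/F_j)$. By Lemma \ref{lem:ode}, $\gamma_j>0$ and
$$
 \gamma_j'=\frac{H'}{H}-\frac{H'}{H-F_{j-1}}=\phi(\gamma_{j-1})\,s'
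$$
almost everywhere. The function $s$ is monotone and maps $(0,\infty)$ onto itself. Hence, on each compact interval, $|\gamma_j(x)-\gamma_j(y)|\leq C|s(x)-s(y)|$ for some $C$. Therefore $\gamma_j=c_j\circ s$ with $c_j$ continuous, and a change of variable gives the integrated form of (\ref{sysc}). Letting $x\to\infty$, we find $c_j(0+)=0$.
\par
Conversely, for a solution from the origin, $s\mapsto s+c_j(s)$ is an increasing real-analytic diffeomorphism of $(0,\infty)$. So (\ref{rep}) defines members of $\cF$ smaller than $H$, and
$F_j'/F_j=(1+1/v_{j-1})H'/H=H'/(H-F_{j-1})$. Lemma \ref{lem:ode} completes the proof.
\end{proof}
\par
Note that, given $F_1\in\cF$ and a solution from the origin, there is exactly one $H\in\cF$ for which (\ref{rep}) holds with $j=1$. The next lemma shows that the singular initial condition is no restriction: every orbit comes from the origin.

\begin{lemma}\label{lem:orbit}
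For $a\in(0,\infty)^m$, the maximal solution $c(\cdot\,;a)$ of (\ref{sysc}) with $c(0;a)=a$ is defined on an interval $(-S(a),\infty)$, where
\begin{equation}\label{Sbound}
 0<S(a)\leq a_j/\phi(a_{j-1})\qquad\hbox{for all $j$.}
\end{equation}
All its coordinates tend to $0$ as $s\downarrow-S(a)$. The function $S$ is continuous, and $S(a)<S(b)$ whenever $a_j<b_j$ for all $j$.
\end{lemma}
\begin{proof}
The coordinates increase and $\phi$ decreases. Thus $c_j'\leq\phi(a_{j-1})$ for $s\geq0$, which gives existence for all positive times. For $s\leq0$ the reverse inequality holds, which gives (\ref{Sbound}).
\par
By maximality, some coordinate tends to $0$ as $s\downarrow-S(a)$. If not all do, there is a $j$ such that $c_j$ tends to $0$ while $c_{j-1}$ has a positive limit. Then $c_j'$ is bounded, so $c_j(s)=O(s+S(a))$. Consequently $c_{j+1}'=\phi(c_j)$ is not integrable at $-S(a)$, which contradicts $c_{j+1}>0$.
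\par
Continuous dependence on initial data makes $S$ lower semicontinuous. For $0<r<S(a)$ and $b$ near $a$, (\ref{Sbound}) yields $S(b)\leq r+c_2(-r;b)/\phi(c_1(-r;b))$. Letting $b\to a$ and then $r\uparrow S(a)$, we obtain upper semicontinuity.
\par
Finally, let $a_j<b_j$ for all $j$. As long as the differences $c_j(s;b)-c_j(s;a)$ are all positive, their derivatives are negative. Hence they are at least $b_j-a_j$ at all negative times where both solutions exist, and so $S(b)>S(a)$.
\end{proof}

\section{Cyclically commuting distributions}

Under the PRHRM, $F_2$ is determined by $F_1$ and by one value $F_2(x_0)$, which is arbitrary. The same description holds for every $m$.

\begin{theorem}\label{th:all}
Let $m\geq2$, $F_1\in\cF$, $x_0>0$ and $a_1=F_1(x_0)$. For any $a_2,\ldots,a_m\in(0,1)$ there is exactly one cyclically commuting tuple $(F_1,\ldots,F_m)$ with $F_j(x_0)=a_j$ for all $j$. Each $F_j$ is the composition of $F_1$ with an increasing real-analytic diffeomorphism of $(0,1)$. Moreover, the following are equivalent:
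\begin{itemize}
\item[\rm(i)] the tuple is trivial;
\item[\rm(ii)] $a_{j+2}=a_j$ for all $j$;
\item[\rm(iii)] some two consecutive members satisfy the PRHRM.
\end{itemize}
\end{theorem}
\begin{proof}
Put $T=(-\log a_1,\ldots,-\log a_m)$ and ${\bf 1}=(1,\ldots,1)$. By Proposition \ref{prop:red}, we need a solution from the origin and an $s_0\in(0,\min_jT_j)$ such that $c(s_0)=T-s_0{\bf 1}$. By Lemma \ref{lem:orbit}, such a solution exists for a given $s_0$ if and only if $S(T-s_0{\bf 1})=s_0$, and it is then unique. The function $s\mapsto S(T-s{\bf 1})-s$ is continuous and strictly decreasing on $[0,\min_jT_j)$. It is positive at $0$ and, by (\ref{Sbound}), negative near the other endpoint. So it has exactly one zero. Analyticity follows from (\ref{rep}).
\par
Clearly, (i) implies (ii) and (iii). If (ii) holds, the trivial tuple with $\theta=\log a_2/\log a_1$ takes the prescribed values, and (i) follows by uniqueness. If $F_{j-1}$ and $F_j$ satisfy the PRHRM, then $F_j\rr F_{j-1}=F_{j-1}\rr F_j=F_j\rr F_{j+1}$, so $F_{j+1}=F_{j-1}$ by Lemma \ref{lem:ode}. Repeating this argument around the cycle, we obtain (i).
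\end{proof}

\begin{remark}\rm
For $m=2$ condition (ii) is void. We thus recover \cite[Theorem 1]{DT} on $\cF$, without differentiating the densities as is done there. For $m\geq3$, condition (ii) fails for almost every $(a_2,\ldots,a_m)$.
\end{remark}

\begin{example}\label{ex}\rm
Take $F_1(x)=1-{\rm e}^{-x}$, $x_0=\log2$ and $(a_2,a_3)=(1/3,1/4)$. We obtain CDFs $F_2$ and $F_3$, with positive real-analytic densities on $(0,\infty)$, such that $F_1\rr F_2=F_2\rr F_3=F_3\rr F_1$. No two of the three satisfy the PRHRM.
\end{example}
\par
More general systems of equalities reduce to (\ref{cyc}). Recall that the period of a strongly connected directed graph is the greatest common divisor of the lengths of the closed walks through any given vertex.

\begin{corollary}
Let $\Gamma$ be a finite strongly connected directed graph with at least two vertices. Attach a CDF $F_i\in\cF$ to each vertex, and require that $F_i\rr F_j$ be the same for all arcs $(i,j)$. This requirement forces the $F_i$ to satisfy the PRHRM pairwise if and only if the period of $\Gamma$ is $1$ or $2$.
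\end{corollary}
\begin{proof}
Let $m$ be the period and $H$ the common value. By Lemma \ref{lem:ode}, for each $G$ there is at most one $F=\Psi(G)$ with $G\rr F=H$. If a walk of length $\ell$ leads from a fixed vertex $o$ to $i$, then $F_i=\Psi^\ell(F_o)$. Hence the least period of $F_o$ under $\Psi$ divides $m$. For $m\leq2$ there are thus at most two distinct CDFs, and they commute, so Theorem \ref{th:all} applies. For $m\geq3$, assign the members of a nontrivial cyclically commuting $m$-tuple to the $m$ cyclic classes of $\Gamma$.
\end{proof}

\section{Connection with iterated exponentials}

In this section we show that the tails of a nontrivial tuple are far apart. We use the generalized logarithm of Clenshaw and Olver \cite{CO},
$$
 A(y)=y\quad(0\leq y\leq1),\qquad A(y)=1+A(\log y)\quad(y>1).
$$
It is an increasing homeomorphism of $[0,\infty)$ with $A({\rm e}^y)=A(y)+1$. Therefore $\exp^{[h]}(y)=A^{-1}(A(y)+h)$, $h\geq0$, is a family of fractional iterates of the exponential; see \cite{Sze} for background. Since $A'(y)\leq1/y$ for $y>1$, we have, for every fixed $C>0$,
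\begin{equation}\label{slow}
 A(y^C)-A(y)=A(\log\log y+\log C)-A(\log\log y)\to0,\qquad y\to\infty .
\end{equation}
In particular, for a bounded number of factors $y_i\geq1$ whose maximum tends to infinity,
\begin{equation}\label{prod}
 A\Big(\prod_iy_i\Big)=\max_iA(y_i)+o(1).
\end{equation}

\begin{definition}\rm
The {\em tail spread} of $(F_1,\ldots,F_m)\in\cF^m$ is
$$
 \Delta=\limsup_{x\to\infty}\ \max_{i,j}\big[A(1/\bar F_i(x))-A(1/\bar F_j(x))\big].
$$
\end{definition}
Equivalently, $\Delta$ is the infimum of those $h\geq0$ for which $1/\bar F_i(x)\leq\exp^{[h]}(1/\bar F_j(x))$ for all $i,j$ and all large $x$. By (\ref{slow}), trivial tuples have $\Delta=0$.
\par
Hereafter $m\geq3$. For a solution $v$ from the origin, put
$$
 M(s)=\max_jv_j(s),\qquad W_j(s)=v_{j-1}(s)v_j(s),\qquad D_j(s)=W_j(s)/s ,
$$
and fix $s_*\in(0,1)$ with $M(s_*)\leq1/(4m^4)$. We shall repeatedly use that $c_j\leq v_j\leq2c_j$ when $c_j\leq1$. By (\ref{sysv}), every positive solution satisfies
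\begin{equation}\label{W}
 W_j'=1+v_j+(1+v_{j-1})\frac{W_j}{W_{j-1}}\geq1 .
\end{equation}

\begin{lemma}\label{lem:basic}
For $0<s\leq s_*$ and all $j$, we have
\begin{itemize}
\item[\rm(i)] $1\leq\min_iD_i(s)\leq4$, and hence $s\leq\min_iv_i(s)\leq2\sqrt s$;
\item[\rm(ii)] $v_j(r)\geq v_j(s)/4$ whenever $0<r\leq s$ and $4\log(1/r)\leq D_j(s)$;
\item[\rm(iii)] $1/v_j(s)\leq s_*^{-1}\exp(4/v_{j-1}(s))$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By (\ref{W}), $W_i'\geq1$ for all $i$, and $W_i'\leq4$ if $W_i$ is minimal. Integrating the derivative of $\min_iW_i$ from $0$ gives the claim.
\par
(ii) Let $q=v_j/(1+v_j)$. On $(0,s_*]$ we have $v_{j-1}'\geq1$, so $(qv_{j-1})'=1-q+qv_{j-1}'\geq1$. Thus $qv_{j-1}\geq s$, that is, $sv_j'\leq v_j$. Hence $s/v_j(s)$ is nondecreasing for each $j$, and
$$
 c_j(s)-c_j(r)=\int_r^s\frac{t}{v_{j-1}(t)}\,\frac{\dd t}{t}
 \leq\frac{s}{v_{j-1}(s)}\log\frac sr\leq\frac{v_j(s)}{D_j(s)}\log\frac1r\leq\frac{v_j(s)}4 .
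$$
It remains to use $c_j(s)\geq v_j(s)/2$ and $v_j(r)\geq c_j(r)$.
\par
(iii) Put $a=v_{j-1}(s)$ and $b=v_j(s)$, so that $ab\geq s$. We may assume $ab<s_*$. For $r\in[ab,s_*]$ we have $c_j(r)\leq b+r/a\leq2r/a$, whence $v_j(r)\leq4r/a$. Therefore $1\geq c_{j+1}(s_*)\geq(a/4)\log(s_*/(ab))$, and $1/b\leq1/(ab)\leq s_*^{-1}{\rm e}^{4/a}$.
\end{proof}
\par
By (\ref{rep}) and part (i), the ratio $\bar F_j(x)/v_j(s(x))$ stays between two positive constants for large $x$. Using (i) again with (\ref{slow}), we get
\begin{equation}\label{Delta}
 \Delta=\limsup_{s\downarrow0}\big[A(1/s)-A(1/M(s))\big].
\end{equation}
By a {\em class} we mean a set of indices $\{j,j+2,j+4,\ldots\}$ modulo $m$. There is one class for odd $m$, and there are two for even $m$.

\begin{lemma}\label{lem:escape}
If $v$ corresponds to a nontrivial tuple, there is a $\kappa>0$ such that, for all small $s$, every class contains an index $j$ with $D_j(s)\geq s^{-\kappa}$.
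\end{lemma}
\begin{proof}
Let $z_j=1/W_j$, let $\bar z$ be the arithmetic mean of the $z_j$, and set
$$
 w_j=z_j-\bar z,\qquad \rho=\max_jz_j-\min_jz_j,\qquad V=\log\bar z-\frac1m\sum_j\log z_j\geq0 .
$$
If $V$ vanished at some point, then $v_j=v_{j-2}$ there for all $j$, and the tuple would be trivial by Theorem \ref{th:all}. So $V>0$.
\par
From (\ref{sysv}), $(\log z_j)'=-z_j-z_{j-1}-e_j$, where $e_j=1/v_{j-1}+1/v_{j-2}$. Since $\sum_jw_j=0$,
\begin{equation}\label{V}
 -m\bar z\,V'=-\sum_jw_j(\log z_j)'=\frac12\sum_j(w_j+w_{j-1})^2+\sum_jw_j(e_j-e_1).
\end{equation}
As $e_{j+1}-e_j=v_{j-1}(z_j-z_{j-1})$, the last sum is at most $m^2M\rho^2\leq\rho^2/(4m^2)$ in absolute value on $(0,s_*]$.
\par
Put $b=\max_j|w_j+w_{j-1}|$, so that $|z_{j+1}-z_{j-1}|\leq2b$. We claim that $\rho\leq mb$. For odd $m$, any two indices are joined by at most $m/2$ steps of size $\pm2$. For even $m$, the $z_j$ in each class span an interval of length at most $mb/2$. The two intervals meet, because the product of the $z_j$ over either class is $1/\prod_iv_i$. This proves the claim.
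\par
The right-hand side of (\ref{V}) is therefore at least $\rho^2/(4m^2)$. Moreover, $s\bar z\geq1/(4m)$ by Lemma \ref{lem:basic}(i), and $\rho/\bar z\geq1-\min_jz_j/\max_jz_j\geq1-{\rm e}^{-V}$. Hence
$$
 -sV'(s)\geq\frac{(1-{\rm e}^{-V(s)})^2}{16m^4},\qquad 0<s\leq s_* .
$$
It follows first that $V(s)\geq V(s_*)>0$, and then that $V(s)\geq\kappa_1\log(s_*/s)$ for some $\kappa_1>0$. Since all $D_j\geq1$, we obtain $\max_jD_j\geq\max_jz_j/\min_jz_j\geq{\rm e}^V\geq(s_*/s)^{\kappa_1}$. This settles odd $m$. For even $m$ the products of the $D_j$ over the two classes agree, so each class contains a $j$ with $D_j\geq(\max_iD_i)^{2/m}$.
\end{proof}

\begin{remark}\rm
If the numerator in (\ref{sysv}) is replaced by $1$, then $\zeta_j=1/D_j$ satisfies $s\zeta_j'=\zeta_j(1-\zeta_j-\zeta_{j-1})$. For $m=3$ this is a borderline case of the cyclic competition model of May and Leonard \cite{ML}. The function $V$ is adapted from the classical Lyapunov function for Lotka--Volterra systems.
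\end{remark}

\begin{theorem}\label{th:lower}
For $m\geq3$, every nontrivial cyclically commuting $m$-tuple satisfies
$$
 h_m\leq\Delta\leq m-1 .
$$
\end{theorem}
\begin{proof}
By Lemma \ref{lem:basic}(iii) and (\ref{slow}), $A(1/v_j)\leq A(1/v_{j-1})+1+o(1)$ as $s\downarrow0$. This gives the upper bound. We prove the lower bound in three steps.
\par
{\em Step 1: passage to a limit.} Put $\sigma(t)=1/A^{-1}(t)$. The functions $t\mapsto A(1/v_j(\sigma(n+t)))-n$ are nondecreasing. By (\ref{Delta}) and Lemma \ref{lem:basic}(i), they lie between $t-\Delta-o(1)$ and $t$ as $n\to\infty$. By Helly's theorem, along a subsequence of integers $n$, fixed from now on, they converge at every $t\in\mathbb R$ to nondecreasing functions $\lambda_j$. Define
$$
 \beta_j(t)=\sup\{t'\geq t:\lambda_j(t')=\lambda_j(t)\},\qquad
 \eta_j(t)=\max\{\lambda_j(t),\beta_j(t)-1\}.
$$
Since $t-\Delta\leq\lambda_j(t)\leq t$ for all $t$, we have
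\begin{equation}\label{R0}
 \lambda_j(t)\leq t\leq\beta_j(t)\leq\lambda_j(t)+\Delta .
\end{equation}
We claim that
\begin{equation}\label{R1}
 \limsup_n\big[A(D_j(\sigma(n+t)))-n\big]\leq\beta_j(t)-1 .
\end{equation}
Otherwise the left-hand side exceeds $t'-1$ for some $t'>\beta_j(t)$. Now $A(4\log(1/\sigma(n+t')))=n+t'-1+o(1)$. So, for infinitely many $n$, Lemma \ref{lem:basic}(ii) applies with $s=\sigma(n+t)$ and $r=\sigma(n+t')$. It yields $\lambda_j(t')=\lambda_j(t)$, a contradiction.
\par
Next, from $v_j/v_{j-2}=D_j/D_{j-1}$ and $D_i\geq1$, we have
$$
 \frac1s=\frac{D_j}{v_{j-1}v_j},\qquad \frac1{v_{j-2}}\leq\frac{D_j}{v_j},\qquad
 \frac1{v_{j+2}}\leq\frac{D_{j+1}}{v_j}.
$$
Using (\ref{prod}) and (\ref{R1}), we deduce for all $t$ that
\begin{align}
 t&\leq\max\{\lambda_{j-1}(t),\lambda_j(t),\beta_j(t)-1\},\label{R2}\\
 \lambda_{j-2}(t)&\leq\eta_j(t),\label{R3}\\
 \lambda_{j+2}(t)&\leq\max\{\lambda_j(t),\beta_{j+1}(t)-1\}.\label{R4}
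\end{align}
Lemma \ref{lem:escape}, (\ref{slow}) and (\ref{R1}) also show that, for each $t$,
\begin{equation}\label{R5}
 \hbox{every class contains an index $j$ with $\beta_j(t)\geq t+1$.}
\end{equation}
By (\ref{R0}), this gives $\Delta\geq1$, and hence $\eta_j\leq\lambda_j+\Delta-1$. With (\ref{R3}), we obtain
\begin{equation}\label{chain}
 \eta_{j-2}(t)\leq\eta_j(t)+\Delta-1 .
\end{equation}
\par
{\em Step 2: a jump in each class.} Fix a point $t$ at which all the $\lambda_j$ are continuous. We show that every class contains an index $k$ such that
\begin{equation}\label{jump}
 \eta_{k+1}(t)\geq\eta_k(t)+1 .
\end{equation}
By (\ref{R5}), the class contains a $k$ with $\beta_k(t-1)\geq t$. By continuity at $t$, we then have $\lambda_k(t)=\lambda_k(t-1)\leq t-1$. If $\beta_{k+1}(t)=t$, then also $\lambda_{k+2}(t)\leq t-1$ by (\ref{R4}), and we replace $k$ by $k+2$. This procedure stops, by (\ref{R5}) applied to the class of $k+1$. We thus reach a $k$ with
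$$
 \lambda_k(t)\leq t-1,\qquad \beta_{k+1}(t)>t .
$$
There is a $b>t$, with $b\geq\beta_k(t)$, such that $\lambda_k(t')<t'$ on $(t,b)$. Indeed, we take $b=\beta_k(t)$ if this exceeds $t$, and use continuity otherwise. For $t<t'<\min\{b,\beta_{k+1}(t)\}$, both $\lambda_k(t')$ and $\lambda_{k+1}(t')=\lambda_{k+1}(t)$ are less than $t'$. So (\ref{R2}) gives $\beta_{k+1}(t)=\beta_{k+1}(t')\geq t'+1$. Therefore
$$
 \beta_{k+1}(t)\geq\min\{b,\beta_{k+1}(t)\}+1 .
$$
The minimum must be $b$, whence $\beta_{k+1}(t)\geq\beta_k(t)+1$. Since $\lambda_k(t)\leq t-1$, we have $\eta_k(t)=\beta_k(t)-1$, and (\ref{jump}) follows.
\par
{\em Step 3: going around the cycle.} Let $p=\lfloor(m-1)/2\rfloor$. If $m=2p+1$, then $k+1\equiv k-2p$. Hence (\ref{chain}) and (\ref{jump}) give $1\leq p(\Delta-1)$, that is, $\Delta\geq h_m$.
\par
If $m=2p+2$, choose $k$ and $k'$ satisfying (\ref{jump}) in different classes. Write $k'+1\equiv k-2r$ and $k+1\equiv k'-2r'$, with $0\leq r,r'\leq p$. Adding these congruences shows that $p+1$ divides $r+r'+1$, so $r+r'=p$. By (\ref{chain}) and (\ref{jump}),
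$$
 \eta_{k'}(t)+1\leq\eta_k(t)+r(\Delta-1),\qquad \eta_k(t)+1\leq\eta_{k'}(t)+r'(\Delta-1).
$$
Their sum is $2\leq p(\Delta-1)$, which again says $\Delta\geq h_m$.
\end{proof}

\section{An extremal construction}

We now construct tuples with $\Delta=m/P-1$, for each integer $1\leq P<m/2$. Suppose first that $P$ and $m$ are coprime, and put
$$
 Q=m-P,\qquad g=m-2P\geq1 .
$$
Relabel the coordinates by $u_{jP}=v_j$ and $b_{jP}=c_j$, with indices modulo $m$. Then (\ref{sysc}) becomes
\begin{equation}\label{sysu}
 b_k'=1/u_{k-P},\qquad b_k=\log(1+u_k).
\end{equation}
We consider solutions for which
\begin{equation}\label{adm}
 u_k(s)\,u_{k-P}(s)\geq s\qquad\hbox{for all $k$.}
\end{equation}
By (\ref{W}), once (\ref{adm}) holds it continues to hold. Since $k-2P\equiv k+g$, it implies
\begin{equation}\label{second}
 b_k'(s)\leq u_{k+g}(s)/s .
\end{equation}
At each stage of the construction, $Q$ coordinates will lie near $Q$ consecutive terms of the following sequence, and the other $P$ coordinates will be very small.

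\begin{lemma}\label{lem:levels}
There are positive numbers $L_n\to0$ such that $L_n=L_{n+g}\log(1/L_{n+Q})$ for all large $n$, and
\begin{equation}\label{levels}
 A(1/L_n)=\frac nP+o(1),\qquad \frac{\log L_{n+1}}{\log L_n}\to\infty .
\end{equation}
\end{lemma}
\begin{proof}
Let $E_n=A^{-1}(n/P)$. Then $\log E_{n+P}=E_n$, and $\log E_{n+1}/\log E_n\to\infty$ by (\ref{slow}). Choose $n_1$ such that $E_{n-g}\geq1$ and $2E_{n-g}^2\leq E_n$ for $n\geq n_1$. Consider the sequences $y$ with $y_n=E_n$ for $n<n_1$ and $E_n\leq y_n\leq E_n^2$ for $n\geq n_1$. The map that replaces $y_n$ by $y_{n-g}\log y_{n+P}$, for all $n\geq n_1$, is order preserving and sends this set into itself. Its iterates starting from $(E_n)$ increase to a fixed point $y$, and we take $L_n=1/y_n$.
\end{proof}
\par
Put $s_n=L_{n+Q}^3$ and $\varepsilon_k^{(n)}=\log(u_k(s_n)/L_k)$ for $n<k\leq n+Q$. Note that $u_k$ is periodic in $k$, whereas $L_k$ is not. We call a solution {\em $n$-adapted} if (\ref{adm}) holds at $s_n$ and
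\begin{align}
 |\varepsilon_k^{(n)}|&\leq3(2k-n), && n<k\leq n+Q,\label{C1}\\
 u_k(s_n)&\leq L_{n+Q}^{1/2}, && n+Q<k\leq n+m.\label{C2}
\end{align}

\begin{lemma}\label{lem:step}
There is an $n_0$ such that, for $n>n_0$, every $n$-adapted solution satisfies (\ref{C2}) with $n-1$ in place of $n$, and also
\begin{equation}\label{drift}
 |\varepsilon_k^{(n-1)}-\varepsilon_k^{(n)}|\leq3\quad(n<k<n+Q),\qquad
 |\varepsilon_n^{(n-1)}-\varepsilon_{n+g}^{(n)}|\leq3,
\end{equation}
\begin{equation}\label{mid}
 u_n\big(L_{n+Q}^{1/2}\big)\geq L_n^2 .
\end{equation}
\end{lemma}
\begin{proof}
All estimates below hold for large $n$, uniformly over $n$-adapted solutions. Write
$$
 \ell_k=u_k(s_n),\qquad I=[s_n,s_{n-1}],\qquad \delta=L_{n+Q-1},\qquad
 \Lambda=\log\frac1{L_{n+Q}}=\frac{L_n}{L_{n+g}} .
$$
Then $s_{n-1}=\delta^3$ and $\log(s_{n-1}/s_n)\leq3\Lambda$. By (\ref{levels}), $n=o(\log(1/L_n))$, so (\ref{C1}) gives $\ell_k=L_k^{1+o(1)}$ for $n<k\leq n+Q$. Let $J_k$ denote the increment of $b_k$ over $I$.
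\par
If $n+P<k<n+m$, then $n<k-P<n+Q$, and (\ref{sysu}) gives
$$
 J_k\leq\delta^3/\ell_{k-P}\leq\delta^{2-o(1)} .
$$
For $n+Q\leq k<n+m$ we also have $\ell_k\leq L_{n+Q}^{1/2}\leq\delta$. Hence $u_k(s_{n-1})\leq\delta^{1/2}$, which is the first claim. Moreover, since $Q-P=g$,
\begin{equation}\label{low}
 u_{n+Q}(s)\leq2\big(\ell_{n+Q}+s/\ell_{n+g}\big),\qquad s\in I .
\end{equation}
From (\ref{second}) and (\ref{low}), we get
$$
 J_{n+P}\leq6\Lambda\ell_{n+Q}+2\delta^3/\ell_{n+g}\leq\delta^{2-o(1)} .
$$
Thus $J_k\leq\ell_k$ for $n+P\leq k<n+Q$, and for these $k$
\begin{equation}\label{four}
 \ell_k\leq u_k(s)\leq4\ell_k,\qquad s\in I .
\end{equation}
We extend (\ref{four}) to $n<k<n+P$ by downward induction. For such $k$ we have $k<k+g<n+Q$, so (\ref{second}) and (\ref{levels}) give
$$
 J_k\leq12\Lambda\ell_{k+g}\leq12\ell_{k+g}/L_{n+g}=L_{k+g}^{1+o(1)}\leq\ell_k .
$$
This proves the first part of (\ref{drift}).
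\par
It remains to study $u_n=u_{n+m}$, for which $b_n'=1/u_{n+Q}$. The point $\hat s=\ell_{n+Q}\ell_{n+g}=L_{n+Q}^{1+o(1)}$ belongs to $I$, and
$$
 b_n(\hat s)\leq L_{n+Q}^{1/2}+\hat s/\ell_{n+Q}\leq2\ell_{n+g} .
$$
For $\hat s\leq s\leq s_{n-1}$, inequalities (\ref{low}), (\ref{second}) and (\ref{four}) yield
\begin{equation}\label{loggrowth}
 \frac{\ell_{n+g}}{4s}\leq b_n'(s)\leq\frac{4\ell_{n+g}}{s}.
\end{equation}
As $\log(s_{n-1}/\hat s)\sim\Lambda\to\infty$, we obtain $\frac15\Lambda\ell_{n+g}\leq u_n(s_{n-1})\leq9\Lambda\ell_{n+g}$. Since $\Lambda\ell_{n+g}=L_n\exp(\varepsilon_{n+g}^{(n)})$, the second part of (\ref{drift}) follows. Finally, integrating (\ref{loggrowth}) from $\hat s$ to $L_{n+Q}^{1/2}$ gives $u_n(L_{n+Q}^{1/2})\geq\frac19\Lambda\ell_{n+g}=L_n^{1+o(1)}$, which implies (\ref{mid}).
\end{proof}
\par
The errors in (\ref{drift}) accumulate along residue classes modulo $g$. In the next proof they are cancelled in advance by a suitable choice of $g$ initial values.

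\begin{theorem}\label{th:sharp}
Let $m\geq3$, let $P$ be an integer with $1\leq P<m/2$, and let $F_1\in\cF$. There is a nontrivial cyclically commuting tuple $(F_1,\ldots,F_m)$ with $\Delta=m/P-1$. In particular, both bounds of Theorem \ref{th:lower} are attained.
\end{theorem}
\begin{proof}
Repeating a tuple several times preserves (\ref{cyc}) and $\Delta$. We may therefore assume that $P$ and $m$ are coprime.
\par
Fix a large $N>n_0$. For $\xi\in[-3N,3N]^g$, with coordinates indexed modulo $g$, solve (\ref{sysu}) on $[s_N,\infty)$ with
$$
 u_k(s_N)=\begin{cases}
 L_k\exp(\xi_{k\bmod g}), & N<k\leq N+g,\\
 L_k, & N+g<k\leq N+Q,\\
 L_{N+Q}, & N+Q<k\leq N+m.
 \end{cases}
$$
All these values are at least $L_{N+Q}$, so (\ref{adm}) holds and the solution is $N$-adapted. For $n_0\leq n\leq N$, let $\xi^{(n)}\in\mathbb R^g$ have coordinates $\xi^{(n)}_{k\bmod g}=\varepsilon_k^{(n)}$, $n<k\leq n+g$. These vectors depend continuously on $\xi$, and $\xi^{(N)}=\xi$.
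\par
Let $\pi$ truncate each coordinate to $[-3,3]$. By Brouwer's fixed point theorem, we can choose $\xi$ such that
\begin{equation}\label{fix}
 \xi=-\sum_{i=n_0+1}^N\pi\big(\xi^{(i-1)}-\xi^{(i)}\big).
\end{equation}
We show, by downward induction on $n\geq n_0$, that the corresponding solution is $n$-adapted and that $\pi$ does not change the terms of (\ref{fix}) with $i>n$. This is true for $n=N$. If it is true for some $n>n_0$, then by (\ref{drift}) the term with $i=n$ is not changed either. Hence (\ref{fix}) telescopes to
$$
 \xi^{(n-1)}=-\sum_{i=n_0+1}^{n-1}\pi\big(\xi^{(i-1)}-\xi^{(i)}\big),
$$
and so $|\varepsilon_n^{(n-1)}|\leq3n$. For $n<k<n+Q$, (\ref{C1}) and (\ref{drift}) give $|\varepsilon_k^{(n-1)}|\leq3(2k-n+1)$. Together with the first claim of Lemma \ref{lem:step}, this shows that the solution is $(n-1)$-adapted.
\par
Now let $N\to\infty$. For each $n$, the values at $s_n$ of the $n$-adapted solutions form a compact subset of $(0,\infty)^m$. Along a diagonal subsequence, our solutions therefore converge at every $s_n$. By continuous dependence, the limits lie on a single solution on $(0,\infty)$, which is $n$-adapted for all $n\geq n_0$. It satisfies $M(s_{n-1})=L_n^{1+o(1)}\to0$, so it is a solution from the origin.
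\par
For $s_n\leq s\leq s_{n-1}$, (\ref{slow}) and (\ref{levels}) give
$$
 A(1/s)-A(1/M(s))\leq A(1/s_n)-A(1/M(s_{n-1}))=\frac QP+o(1).
$$
At $s=L_{n+Q}^{1/2}$ the left-hand side is at least $Q/P-o(1)$, by (\ref{mid}). By (\ref{Delta}), the tuple that Proposition \ref{prop:red} associates with this solution and with $F_1$ has $\Delta=Q/P=m/P-1$. It is nontrivial because $\Delta>0$.
\end{proof}

\subsection{Consequences for the characterization}

Theorems \ref{th:lower} and \ref{th:sharp} give the exact range of tail spreads in which the result of \cite{DT} extends to $m$ lifetimes.

\begin{corollary}\label{cor:sharp}
Let $m\geq3$ and $h\geq0$. All cyclically commuting $m$-tuples with $\Delta\leq h$ are trivial if and only if $h<h_m$. This holds simultaneously for all $m\geq3$ if and only if $h\leq1$.
\end{corollary}
\begin{proof}
The first claim combines the two theorems. For the second, note that $h_m>1$ and $h_m\to1$.
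\end{proof}

\begin{table}[ht]
\centering
\caption{Least and greatest tail spread of a nontrivial cyclically commuting $m$-tuple.}
\medskip
\begin{tabular}{c|cccccccc}\hline
$m$ & 3 & 4 & 5 & 6 & 7 & 8 & 9 & 10\\ \hline
least, $h_m$ & 2 & 3 & $3/2$ & 2 & $4/3$ & $5/3$ & $5/4$ & $3/2$\\
greatest & 2 & 3 & 4 & 5 & 6 & 7 & 8 & 9\\ \hline
\end{tabular}
\end{table}

\begin{example}\rm
As Table 1 shows, the two bounds coincide for $m=3$ and $m=4$. For instance, the triple of Example \ref{ex} has $\Delta=2$. In the opposite direction, suppose that for some $C>0$
$$
 \exp(-x^C)\leq\bar F_j(x)\leq x^{-1/C}\qquad\hbox{for all $j$ and all large $x$.}
$$
This covers gamma, Weibull, lognormal and Lomax distributions and their finite mixtures. Then $\Delta\leq1$ by (\ref{slow}). Hence, for any $m$, such a tuple in $\cF^m$ satisfies (\ref{cyc}) only if it is trivial.
\end{example}
\par
We conclude with the relevation transform
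$$
 \bar G\#\bar F(x)=\bar G(x)+\bar F(x)\int_0^x\frac{\dd G(t)}{\bar F(t)},\qquad x>0,
$$
whose commutativity characterizes the proportional hazard rate model \cite[Theorem 2]{DT}.

\begin{corollary}
Theorems \ref{th:all}--\ref{th:sharp} and Corollary \ref{cor:sharp} hold on $\cF$ for the equations $\bar F_1\#\bar F_2=\cdots=\bar F_m\#\bar F_1$, provided that the PRHRM is replaced by the model $\bar G=\bar F^\theta$, and $\Delta$ by
$$
 \limsup_{x\downarrow0}\ \max_{i,j}\big[A(1/F_i(x))-A(1/F_j(x))\big].
$$
\end{corollary}
\begin{proof}
The formula $F^*(x)=\bar F(1/x)$ defines an involution of $\cF$, and the substitution $t\mapsto1/t$ gives $\bar G\#\bar F(1/x)=G^*\rr F^*(x)$. It suffices to apply the previous results to $(F_1^*,\ldots,F_m^*)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bax}
{\sc Baxter, L. A.} (1982). Reliability applications of the relevation transform. {\em Naval Res. Logist. Quart.} {\bf 29}, 323--330.

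\bibitem{BMR}
{\sc Belzunce, F., Mart\'{\i}nez-Riquelme, C. and Ruiz, J. M.} (2019). Allocation of a relevation in redundancy problems. {\em Appl. Stoch. Models Bus. Ind.} {\bf 35}, 492--503.

\bibitem{CO}
{\sc Clenshaw, C. W. and Olver, F. W. J.} (1984). Beyond floating point. {\em J. Assoc. Comput. Mach.} {\bf 31}, 319--328.

\bibitem{DG}
{\sc Di Crescenzo, A. and Di Gironimo, P.} (2018). Stochastic comparisons and dynamic information of random lifetimes in a replacement model. {\em Mathematics} {\bf 6}, 204.

\bibitem{DT}
{\sc Di Crescenzo, A. and Toomaj, A.} (2015). Extension of the past lifetime and its connection to the cumulative entropy. {\em J. Appl. Prob.} {\bf 52}, 1156--1174.

\bibitem{DT17}
{\sc Di Crescenzo, A. and Toomaj, A.} (2017). Further results on the generalized cumulative entropy. {\em Kybernetika} {\bf 53}, 959--982.

\bibitem{GKJ}
{\sc Grosswald, E., Kotz, S. and Johnson, N. L.} (1980). Characterizations of the exponential distribution by relevation-type equations. {\em J. Appl. Prob.} {\bf 17}, 874--877.

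\bibitem{KP}
{\sc Kapodistria, S. and Psarrakos, G.} (2012). Some extensions of the residual lifetime and its connection to the cumulative residual entropy. {\em Prob. Eng. Inf. Sci.} {\bf 26}, 129--146.

\bibitem{Kra}
{\sc Krakowski, M.} (1973). The relevation transform and a generalization of the gamma distribution function. {\em Rev. Fran\c{c}aise Automat. Informat. Recherche Op\'erationnelle} {\bf 7}, V-2, 107--120.

\bibitem{LP}
{\sc Lau, K. S. and Prakasa Rao, B. L. S.} (1990). Characterization of the exponential distribution by the relevation transform. {\em J. Appl. Prob.} {\bf 27}, 726--729.

\bibitem{ML}
{\sc May, R. M. and Leonard, W. J.} (1975). Nonlinear aspects of competition between three species. {\em SIAM J. Appl. Math.} {\bf 29}, 243--253.

\bibitem{Sze}
{\sc Szekeres, G.} (1962). Fractional iteration of exponentially growing functions. {\em J. Austral. Math. Soc.} {\bf 2}, 301--320.

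\end{thebibliography}

\end{document}
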